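\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}
\newcommand{\bb}{\mathbf b}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{Sharp limits for the aggregation of discounted Vovk-Azoury-Warmuth forecasters in RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The H-VAW-D algorithm of Rokhlin (2025) combines discounted Vovk-Azoury-Warmuth forecasters built on random features. Its expected dynamic regret against RKHS comparators of path length $P$ is $O(T^{2/3}P^{1/3}+\sqrt T\ln T)$. We determine how far this rate can be improved by a better analysis, and how far by a better combination of the same forecasters. A better analysis gains nothing: the worst-case regret of H-VAW-D is $\Theta(T^{2/3}P^{1/3})$ for $\ln^7T\le P\le T$. A better combination gains a polynomial factor: fixed share attains $\widetilde O(T^{3/5}P^{2/5}+\sqrt T)$. Our main result is that, up to logarithms, no aggregation rule does better. The rule may be nonlinear, may know all past data, and may read the current forecasts with precision $1/T$. Thus the rate $\sqrt{TP}$ of gradient methods is out of reach for such ensembles.
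\end{abstract}

\section{Introduction}\label{sec:1}
In online regression a learner observes an input $x_t$, predicts $\hat y_t$, and then sees a label $y_t$. Let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS). The \emph{dynamic regret} against $\mathbf f=(f_1,\dots,f_T)\in\mathcal H^T$ and the path length of $\mathbf f$ are
\[
R_T(\mathbf f)=\frac12\sum_{t=1}^T\left[(\hat y_t-y_t)^2-(f_t(x_t)-y_t)^2\right],\qquad
P_T(\mathbf f)=\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|_{\mathcal H}.
\]

A common way to handle drift is to run least squares with several forgetting factors and to let a meta-algorithm combine the forecasts. Jacobsen and Cutkosky \cite{JC} analyzed this scheme for a discounted version (DVAW) of the Vovk-Azoury-Warmuth (VAW) forecaster \cite{Vovk,AW}; see also \cite{Xie,WGY}. Rokhlin \cite{R} carried it over to kernels with bounded random features. His H-VAW-D algorithm runs $O(\ln^2T)$ DVAW experts, indexed by a discount factor and a number of features, and combines them by two levels of VAW. For $P_T(\mathbf f)\le P$ its expected regret is
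\begin{equation}\label{1.1}
O\left(T^{2/3}P^{1/3}+\sqrt T\ln T\right),
\end{equation}
and \cite{R} asks whether this rate is optimal. The sequel \cite{RK} obtains better bounds for kernels with good finite-dimensional approximations, but no better bound for general kernels.

If any algorithm is allowed, and the comparators lie in a known ball, then \eqref{1.1} is not optimal. The gradient method Ader \cite{ZLZ} has a dimension-free analysis and gives $O(\sqrt{T(1+P)})$; see \cite{BHW,Li} for related minimax results. This leaves open where the gap comes from. It could lie in the analysis, which compares each VAW level with one expert although VAW competes with all linear combinations. It could also lie in the meta-algorithm, or in the experts themselves. Minimax lower bounds cannot separate these possibilities, and lower bounds for a single linear smoother \cite{BW} do not apply to adaptive combinations.

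We settle the question by three results.
\begin{itemize}
\item \emph{The analysis is tight} (Theorem \ref{th:3}). For a fixed kernel and all $\ln^7T\le P\le T$, the worst-case expected regret of H-VAW-D is $\Omega(T^{2/3}P^{1/3})$.
\item \emph{The meta-algorithm can be improved} (Theorem \ref{th:4}). Fixed share over the same experts has expected regret $\widetilde O(T^{3/5}P^{2/5}+\sqrt T)$ for every kernel with bounded features.
\item \emph{The experts allow no further improvement} (Theorem \ref{th:5}). Every rule that learns about the current input only through the experts' forecasts, read with precision $1/T$, has worst-case expected regret $\widetilde\Omega(T^{3/5}P^{2/5})$.
\end{itemize}
Both lower bounds use data fixed before the features are drawn, as in \cite{R}. They rest on the same conflict. An expert with many features cannot follow a drift quickly without fitting noise. An expert with few features can, but it confuses the drift with the effect of a variable that it does not see.

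The exponent $3/5$ has appeared in other problems. It is the limiting case of an upper bound of Raj, Gaillard and Saad \cite{RGS} for restarted exact kernel forecasters with well-specified stochastic labels. Wang, Zhao and Zhou \cite{WZZ} show that, for linear losses on a ball, optimal interval regret is compatible with dynamic regret $\Omega(T^{3/5}P^{2/5})$. Their bound limits what follows from a regret guarantee, while Theorem \ref{th:5} limits what can be computed from given forecasts. The last step of our upper bound uses unbiased piecewise constant comparators, as in the reduction of Wang et al.\ \cite{Wang}. The proof of Theorem \ref{th:5} treats the experts as players in a simultaneous message protocol, in the spirit of \cite{BGKL}.

Section \ref{sec:2} describes the experts, the kernel used in the lower bounds, and the tools. Section \ref{sec:3} proves the three theorems, and Section \ref{sec:4} lists some open questions.

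\section{Preliminaries}\label{sec:2}
We write $\ell=\ln T$ and assume that $T$ is sufficiently large. Positive constants $c,C$, and those in $O(\cdot)$, depend only on the parameters $b,\lambda$ introduced below. We put $\|v\|_A^2=v^\top Av$.

Let $\phi:\mathcal X\times\Theta\to[-1,1]$ be a feature map, $\mathsf P$ a probability measure on $\Theta$, and $\mathcal H$ the RKHS of $k(x,x')=\int\phi(x;\theta)\phi(x';\theta)\mathsf P(d\theta)$. An \emph{instance with budget $P$} is a deterministic sequence $(x_t,y_t,f_t)_{t\le T}$ with $|y_t|\le1$, $\|f_t\|_{\mathcal H}\le1$ and $P_T(\mathbf f)\le P$. The optional hints of \cite{JC,R} are set to zero.

Put $J=\lceil\frac12\log_2T\rceil$. For each \emph{width} $m\in\{1,2,4,\dots,2^J\}$ draw $\theta_1,\dots,\theta_m$ i.i.d.\ from $\mathsf P$, and let $\varphi_t=(\phi(x_t;\theta_i))_{i\le m}$. The samples of different widths may be independent, or may be initial segments of one sequence. All results hold in both cases. By \cite[Lemmas 1 and 2]{R}, for each $f\in\mathcal H$ there is a vector $w\in\mathbb R^m$, depending on the sample, such that
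\begin{equation}\label{2.1}
\E\|w\|_2^2=\frac{\|f\|_{\mathcal H}^2}{m},\qquad
\E(w^\top\varphi_t-y_t)^2\le(f(x_t)-y_t)^2+\frac{\|f\|_{\mathcal H}^2}{m}\quad\text{for all }t.
\end{equation}
Also $|f(x)|\le\|f\|_{\mathcal H}$. The DVAW \emph{expert} $(m,\gamma)$, where $\gamma\in(0,1]$, predicts
\begin{equation}\label{2.2}
z_t=\varphi_t^\top\Sigma_t^{-1}\sum_{s<t}\gamma^{t-s}y_s\varphi_s,\qquad
\Sigma_t=\gamma^tI+\sum_{s\le t}\gamma^{t-s}\varphi_s\varphi_s^\top.
\end{equation}
This is the forecaster of \cite[Theorem 2]{R}, with features $\varphi_t/\sqrt m$ and regularization $1/m$. For a fixed $b>1$, the \emph{standard experts} are the $O(\ell^2)$ pairs $(m,\gamma)$ with
\[
\eta:=\frac{\gamma}{1-\gamma}=mu,\qquad u\in\mathcal U=\{2b^i\wedge T:i\in\mathbb Z_+\}.
\]

The VAW forecaster with parameter $\lambda>0$ and inputs $v_t$ predicts $\hat y_t=v_t^\top A_t^{-1}\bb_{t-1}$, where $A_t=\lambda I+\sum_{s\le t}v_sv_s^\top$ and $\bb_t=\sum_{s\le t}y_sv_s$. We call $A_t^{-1}\bb_t$ its \emph{weights} after round $t$. In H-VAW-D, one VAW forecaster for each width $m$ combines the standard experts of that width into a forecast $\zeta_{t,m}$. A top-level VAW forecaster with parameter $1$ then combines the $\zeta_{t,m}$.

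\begin{theorem}[\cite{Vovk,AW}; see also {\cite[Section 11.8]{CBL}}]\label{th:1}
For arbitrary inputs and real labels, VAW satisfies
\[
\sum_{s\le t}(\hat y_s-y_s)^2\le\min_w\Big\{\lambda\|w\|_2^2+\sum_{s\le t}(w^\top v_s-y_s)^2\Big\}+\sum_{s\le t}y_s^2\,\|v_s\|^2_{A_s^{-1}}.
\]
The minimum equals $\sum_{s\le t}y_s^2-\|\bb_t\|^2_{A_t^{-1}}$, and $\sum_{s\le t}\|v_s\|^2_{A_s^{-1}}\le\ln\det(A_t/\lambda)$.
\end{theorem}

\begin{theorem}[\cite{HW}]\label{th:2}
Suppose that the labels and the forecasts of $K$ experts lie in $[-1,1]$. Run fixed share with learning rate $1/8$ and share parameter $1/T$. Its total squared error exceeds that of any sequence of experts with $S$ constant pieces by $O(S\ln(KT))$.
\end{theorem}

For $\omega_s\ge0$ and positive definite $A\succeq\sum_s\omega_sv_sv_s^\top$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{2.3}
\Big\|\sum_s\omega_sy_sv_s\Big\|^2_{A^{-1}}\le\sum_s\omega_sy_s^2.
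\end{equation}
Hence all forecasts inside H-VAW-D are bounded by $\sqrt T$. Each of its VAW forecasters has $\ln\det(A_T/\lambda)=O(\ell^2)$ and weights of Euclidean norm $O(\sqrt T)$.

Both lower bounds use the \emph{linear kernel with sampled coordinates}. Here $\Theta=[0,1]$ with the Lebesgue measure, $\mathcal X$ is the set of step functions $x:[0,1]\to[-1,1]$, and $\phi(x;\theta)=x(\theta)$. We will fix disjoint intervals, called \emph{cells}, and use inputs that take a constant value $x(e)$ on each cell $e$ and vanish elsewhere. On such inputs the function
\begin{equation}\label{2.4}
f(x)=\sum_eu_ex(e)\quad\text{is realized in $\mathcal H$ with}\quad\|f\|^2_{\mathcal H}=\sum_e\frac{u_e^2}{|e|}.
\end{equation}
A width \emph{sees} $e$ if its sample has $n_e\ge1$ points in $e$. Regard $x_t$ as the vector of its values on the cells seen. Merging equal features turns \eqref{2.2} into
\begin{equation}\label{2.5}
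z_t=x_t^\top\Big(\gamma^t\Lambda+\sum_{s\le t}\gamma^{t-s}x_sx_s^\top\Big)^{-1}\sum_{s<t}\gamma^{t-s}y_sx_s,\qquad
\Lambda=\operatorname{diag}(1/n_e)\preceq I.
\end{equation}
A cell of length $2^{-j}$, $1\le j\le J$, is \emph{regular} if it is seen exactly by the widths $m\ge2^j$.

\begin{lemma}\label{lem:1}
Among $N$ cells of length $2^{-j}$, at least $N/12$ are regular with probability at least $1-24/N$.
\end{lemma}
\begin{proof}
Put $m=2^j$ and $p=1/m$, and let $q$ be the probability that a given cell is regular. For nested samples, $q=(1-p)^{m/2}(1-(1-p)^{m/2})\ge\frac12(1-\mathrm e^{-1/2})>1/6$. For independent samples, $q\ge(1-p)^{m-1}(1-\sum_{i\ge0}\mathrm e^{-2^i})>1/6$.

In both cases regularity means that one group of sample points misses the cell and each of some other, disjoint, groups hits it. For a group of $r$ points, the events of missing two different cells are negatively correlated, since $(1-2p)^r\le(1-p)^{2r}$. So are the events of hitting them. Thus the number of regular cells has variance at most $Nq$, and Chebyshev's inequality applies.
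\end{proof}

The next lemma is standard. Its second part follows from the entropy form of the geometric Brascamp-Lieb inequality \cite{CCE}, whose proof we recall. We write $I(\cdot\,;\cdot)$ for mutual information.

\begin{lemma}\label{lem:2}
Let $G$ be a standard Gaussian vector, and let $Z=F(G)$ take at most $\exp(H)$ values.
\begin{itemize}
\item[(a)] $\E\|\E[G\mid Z]\|_2^2\le2H$.
\item[(b)] For any distribution of an orthogonal projection $Q$, the average of $I(QG;Z)$ over $Q$ is at most $\|\E Q\|\,H$, where $\|\cdot\|$ is the operator norm.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathcal N$ be the law of $G$ and $\mu$ its conditional law given $Z$. The mean of $\KL(\mu\|\mathcal N)$ is $I(G;Z)\le H$. Part (a) follows from $\KL(\mu\|\mathcal N)\ge\frac12\|\int x\,d\mu\|_2^2$.

Let $\mu_\tau=\rho_\tau\mathcal N$ be the evolution of $\mu$ under the Ornstein-Uhlenbeck semigroup. By de Bruijn's identity, $\KL(\mu\|\mathcal N)=\int_0^\infty\!\int\|\nabla\ln\rho_\tau\|_2^2\,d\mu_\tau\,d\tau$. The semigroup commutes with projections, and the relative score of the projected law is a conditional expectation of $Q\nabla\ln\rho_\tau$. Hence
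\[
\KL(Q\mu\|Q\mathcal N)\le\int_0^\infty\!\!\int\|Q\nabla\ln\rho_\tau\|_2^2\,d\mu_\tau\,d\tau.
\]
Averaging over $Q$ and then over $Z$ proves (b).
\end{proof}

\section{Main results}\label{sec:3}
We first show that on most time intervals VAW behaves like a fixed linear combination of its inputs.

\begin{lemma}\label{lem:3}
Consider one of the VAW forecasters in H-VAW-D and a family of disjoint intervals of $\nu$ rounds. For $t$ in an interval $B=(t_0,t_0+\nu]$ put $\varepsilon_t=\hat y_t-v_t^\top A_{t_0}^{-1}\bb_{t_0}$. For any $\kappa\in(0,1/2]$ one can discard $O(\ell^2/\kappa)$ intervals so that, over the remaining ones,
\[
\sum\varepsilon_t^2\le C\kappa\nu\ell^2+8\kappa^2\sum_{t\le T}\hat y_t^2.
\]
\end{lemma}
\begin{proof}
Put $\tau_B=\sum_{t\in B}\|v_t\|^2_{A_{t_0}^{-1}}$. Since $\det A_{t_0+\nu}\ge(1+\tau_B)\det A_{t_0}$, we have $\sum_B\ln(1+\tau_B)=O(\ell^2)$. Discard the $O(\ell^2/\kappa)$ intervals with $\tau_B>\kappa$. The remaining $\tau_B$ sum to $O(\ell^2)$. With $w=A_{t_0}^{-1}\bb_{t_0}$,
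\[
\varepsilon_t=v_t^\top A_t^{-1}\sum_{t_0<s\le t}v_s\left(y_s\mathbf 1_{\{s<t\}}-v_s^\top w\right),\qquad v_s^\top w=\hat y_s-\varepsilon_s.
\]
Let $\|\cdot\|_B$ be the Euclidean norm over $B$. Since $A_t\succeq A_{t_0}$, the Cauchy-Schwarz inequality gives $\|\varepsilon\|_B\le\tau_B(\sqrt\nu+\|\hat y\|_B+\|\varepsilon\|_B)$. For $\tau_B\le1/2$ this implies $\|\varepsilon\|_B^2\le8\tau_B^2(\nu+\|\hat y\|_B^2)$. Summing over $B$ finishes the proof.
\end{proof}

\begin{theorem}\label{th:3}
For the linear kernel with sampled coordinates and any $P\in[\ln^7T,T]$, there is an instance with budget $P$ on which H-VAW-D has
\[
\E R_T(\mathbf f)\ge c\,T^{2/3}P^{1/3}.
\]
\end{theorem}
\begin{proof}
We construct a random instance, independent of the features.

\emph{(1) The instance.} Let $L$ be the least power of two with $L\ge\max\{2^9,(T/P)^{1/3}\}$. Put
\[
\mathcal R=T/L\asymp T^{2/3}P^{1/3},\qquad m_0=2^{16},\qquad m_1=2^{13}m_0,\qquad m_2=2^6Lm_0.
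\]
Then $m_1<m_2\le2^J$. We use the following cells, whose total length is less than one:
\begin{itemize}
\item $20j^2$ \emph{calibration} cells of length $2^{-j}$, for each $16\le j\le J$;
\item $240$ cells of length $1/m_1$, from which two distinct cells $a,a'$ are chosen at random;
\item $240$ cells of length $1/m_2$, from which two distinct cells $h,h'$ are chosen at random;
\item cells $e_0,\dots,e_{L-1}$ of length $1/m_2$.
\end{itemize}
First, the indicator of each calibration cell is presented $r_0=\lceil\mathcal R/\ell^4\rceil$ times in a row with label $1$. This takes $T_0=O(\mathcal R/\ell)$ rounds. The remaining time is divided into \emph{steps} $s=1,2,\dots$ of four rounds, and the steps into \emph{blocks} of $L^2$ steps. Leftover rounds have zero inputs and labels. The four pairs $(x,y)$ of step $s$ in block $B$ are
\[
(\mathbf 1_a,\ \rho_B),\qquad
(\mathbf 1_{a'}+\sigma_B\chi_s\mathbf 1_h,\ \delta\sigma_B\chi_s),\qquad
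(\mathbf 1_{h'},\ \xi_s),\qquad
(\mathbf 1_{e_{s\bmod L}},\ \xi'_s).
\]
Here $\delta=\frac12m_2^{-1/2}$, the $\sigma_B,\xi_s,\xi'_s$ are fair signs, and the $\chi_s$ are fair bits. The variable $\rho_B$ equals $\pm\frac12m_1^{-1/2}$ with probability $1/(2L)$ each, and is zero otherwise. All these variables are independent.

The comparator is $f_t(x)=\rho_Bx(a)+\delta x(h)$, with $\rho_B=0$ outside the blocks. By \eqref{2.4}, $\|f_t\|_{\mathcal H}\le1$, and $P_T(\mathbf f)$ is at most the number of blocks with $\rho_B\ne0$. This number is binomial with mean at most $T/(4L^3)\le P/4$, so
\begin{equation}\label{3.1}
\Pr(P_T(\mathbf f)>P)\le(\mathrm e/4)^P.
\end{equation}
Let $\mu_t=0$ in the third and fourth rounds of each step, and $\mu_t=y_t$ in all other rounds. Then $f_t(x_t)=\mu_t$ for $t>T_0$, and
\begin{equation}\label{3.2}
\E R_T(\mathbf f)\ge\frac12\E\sum_{t>T_0}(\hat y_t-\mu_t)^2-\frac{T_0}2.
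\end{equation}

The last three families of cells have total length less than $0.1/m_0$. By Lemma \ref{lem:1} and a union bound, with probability at least $1/2$ no width $m<m_0$ sees any of these cells, and a twelfth of each family, including each calibration family, is regular. Hence, with probability at least $c$, this happens and $a,a',h,h'$ are also regular. We condition on features and cells with these properties until the last paragraph of the proof.

\emph{(2) Bounding the top-level weights.} We have $\E\sum_t\mu_t^2=O(\mathcal R)$. Take expectations in Theorem \ref{th:1} and cancel the noise variance. For each VAW forecaster in the hierarchy and each $t$ we obtain
\begin{equation}\label{3.3}
\E\sum_{s\le t}(\hat y_s-\mu_s)^2+\E\|\bb_t\|^2_{A_t^{-1}}=O(\mathcal R),\qquad\text{and hence}\quad\E\sum_{s\le T}\hat y_s^2=O(\mathcal R).
\end{equation}

The expert of width $m$ with $\eta=mT$ has $\gamma^T\ge1/3$. By \eqref{2.5}, its error at the $i$-th presentation of a calibration cell that it sees is at most $6/i$. On cells that it does not see, both it and $\zeta_{t,m}$ predict zero. There are $O(\ell^3)$ calibration cells, so by Theorem \ref{th:1} the total squared error of $\zeta_{t,m}$ on those seen by $m$ is $O(\ell^3)$.

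For each $j$ choose a regular calibration cell of length $2^{-j}$. While it is presented, the vector $(\zeta_{t,m})_m$ equals $(\mathbf 1_{\{m\ge2^j\}})_m$ plus an error supported on $m\ge m_0$. The squared norms of all these errors sum to $O(\ell^4)$. For any vector $\beta$ put $|\beta|^2=\sum_{m\ge m_0}\beta_m^2$, and note that $\sum_{j\ge16}(\sum_{m\ge2^j}\beta_m)^2\ge|\beta|^2/4$. Thus, for $t\ge T_0$, the top-level matrix satisfies
\[
\|\beta\|_{A_t}\ge\left(\tfrac12\sqrt{r_0}-C\ell^2\right)|\beta|\ge\tfrac14\sqrt{r_0}\,|\beta|.
\]
For the top-level weights $\beta=A_t^{-1}\bb_t$, \eqref{3.3} now gives $\E|\beta|^2=O(\ell^4)$.

Call a block \emph{typical} if it starts after step $T/8$, if $|\beta|^2\le C\ell^4$ at its start, and if at least $T/32$ earlier steps have $\chi_s=0$. This is determined by the past. For a suitable $C$, each block starting after step $T/8$ is typical with probability at least $1/2$.

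Let $\beta_m$ and $\alpha_{m,\gamma}$ be the weights of the two levels at the start of a typical block. For $t$ in this block define the \emph{frozen forecast}
\[
\bar y_t=\sum_{i=(m,\gamma),\ m\ge m_0}w_iz_{t,i},\qquad w_i=\beta_m\alpha_{m,\gamma}.
\]
By the Cauchy-Schwarz inequality, $\|w\|_1=O(\ell^3\sqrt T)$.

\emph{(3) The response of the experts.} Fix a step $s$ of a typical block. For an expert $i=(m,\gamma)$ put $g=\gamma^4$, $N_r=\sum_{0\le q<r}g^q$ and $\psi_i(q)=g^q/N_s$.

Suppose that the expert sees a cell which, among the cells it sees, is presented alone once every $d$ steps, including step $s$. By \eqref{2.5}, the label given $qd$ steps earlier enters its forecast with coefficient $g^{qd}/N'$, where $N'=\gamma^t/n_e+\sum_{0\le q<s/d}g^{qd}$. Since $t\ge4(s-1)$, we have $0\le N_dN'-N_s\le2dg^{s-1}$. The inequality of arithmetic and geometric means gives $N_s^2\ge s^2g^{s-1}$. Therefore
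\begin{equation}\label{3.4}
\Big|\frac{g^{qd}}{N'}-\sum_{p=qd}^{qd+d-1}\psi_i(p)\Big|=g^{qd}N_d\Big(\frac1{N_s}-\frac1{N_dN'}\Big)\le\frac{2d^2}{s^2}.
\end{equation}
We use this for $d=1$ and $d=L$. Weighted by $|w_i|$ and summed over the experts and the lags inside the block, these errors amount to $O(L^3\|w\|_1/T^2)=o(1)$.

It remains to treat experts with $m\ge m_2$ in the second round. We need only the case $\chi_s=0$. Let $\Sigma$ be the $2\times2$ block of the matrix in \eqref{2.5} that corresponds to $a',h$. The labels of the second rounds equal $\delta x(h)$, and the current input has $x(h)=0$. So the forecast is
\[
\delta\left(\Sigma^{-1}(\Sigma-\gamma^t\Lambda)\right)_{a'h}=\frac{\delta\gamma^t\Sigma_{a'h}}{n_h\det\Sigma}.
\]
Let $S_0$ and $S_1$ be the discounted numbers of second rounds with $\chi=0$ and $\chi=1$. Then $\Sigma_{a'a'}\ge S_0+S_1$ and $|\Sigma_{a'h}|\le S_1\le\Sigma_{hh}$, so $\det\Sigma\ge S_0\Sigma_{hh}$. The absolute value of the forecast is at most $\delta\gamma^t/S_0\le32\delta/T$. Together these experts contribute $o(\delta)$ to $\bar y_t$.

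\emph{(4) Every frozen forecast fails.} Condition on the past at the start of a typical block. Let step $s$ be preceded by $r<L^2$ steps of the block, and suppose that $e_{s\bmod L}$ is regular. We claim that
\begin{equation}\label{3.5}
\E\sum_{t\in\text{step }s}\min\{(\bar y_t-\mu_t)^2,1\}\ge c/L.
\end{equation}
Put
\[
\psi^-=\sum_{i:\,m_1\le m<m_2}w_i\psi_i,\qquad\psi^+=\sum_{i:\,m\ge m_2}w_i\psi_i,\qquad G^\pm=\sum_{q=1}^r\psi^\pm(q).
\]
At least one of the following three cases occurs. In each, ``const'' denotes the contribution of earlier blocks, which is fixed by the conditioning.

\emph{Case 1:} $|G^-+G^+-1|\ge1/3$. The error in the first round is $\text{const}+\rho_B(G^-+G^+-1+o(1))$. For one of the two nonzero values of $\rho_B$, its absolute value is at least $m_1^{-1/2}/8$. That value has probability $1/(2L)$.

\emph{Case 2:} $|G^-|\ge1/3$. If $\chi_s=0$, the error in the second round is
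\[
\text{const}+\delta\sigma_B\sum_{q=1}^r\psi^-(q)\chi_{s-q}+o(\delta).
\]
The sum is distributed symmetrically about $G^-/2$, so its absolute value is at least $1/6$ with probability at least $1/2$. Taking $\sigma_B$ and $\chi_s$ into account, the absolute error is at least $\delta/7\ge c/\sqrt L$ with probability at least $1/8$.

\emph{Case 3:} $|G^+|\ge1/3$. Split the lags $1,\dots,r$ into at most $L$ complete groups $[qL,qL+L)$, $q\ge1$, and at most $2L$ other lags. One of these two parts contributes at least $1/6$ to $G^+$ in absolute value. If it is the other lags, use the third round and \eqref{3.4} with $d=1$. If it is the complete groups, use the fourth round and \eqref{3.4} with $d=L$.

In both subcases the error is a constant plus a linear combination of independent fair signs. Some set of at most $2L$ of the coefficients has a sum of absolute value at least $1/7$. So the variance is at least $1/(98L)$. By the Paley-Zygmund inequality and symmetry, the squared error is at least $1/(392L)$ with probability at least $3/32$.

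This proves \eqref{3.5}. It applies to at least a twelfth of the steps of every typical block. Hence
\begin{equation}\label{3.6}
\E\sum_{t\text{ in typical blocks}}\min\{(\bar y_t-\mu_t)^2,1\}\ge c\mathcal R.
\end{equation}

\emph{(5) Returning to the actual forecast.} Apply Lemma \ref{lem:3} to all $O(\ell)$ VAW forecasters, with $\nu=4L^2=O(\mathcal R/P)$ and $\kappa=\ell^4/P$. In total $O(P/\ell)$ blocks are discarded, and they contribute $O(\mathcal R/\ell)$ to \eqref{3.6}. Widths $m<m_0$ predict zero after calibration, so on a typical block
\[
\hat y_t-\bar y_t=\varepsilon_t^{\mathrm{top}}+\sum_{m\ge m_0}\beta_m\varepsilon_t^{(m)}.
\]
By the bound on $|\beta|$ and \eqref{3.3}, the expected sum of $(\hat y_t-\bar y_t)^2$ over the remaining typical blocks is
\[
O\left(\ell^5(\kappa\nu\ell^2+\kappa^2\mathcal R)\right)=O(\mathcal R\ell^{13}/P^2)=O(\mathcal R/\ell).
\]
Thus \eqref{3.6} yields $\E\sum_{t>T_0}(\hat y_t-\mu_t)^2\ge c\mathcal R$.

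This sum is nonnegative, so removing the conditioning of part (1) changes only $c$. By \eqref{3.2}, $\E R_T(\mathbf f)\ge c\mathcal R$. Theorem \ref{th:1} shows that always $R_T(\mathbf f)\le T$, so the event in \eqref{3.1} contributes $o(1)$. Some realization of the instance therefore has budget $P$ and expected regret at least $c\mathcal R$.
\end{proof}

\begin{remark}
The bound also holds if the two levels are replaced by a single VAW forecaster over all standard experts. Then $\|w\|_1=O(\ell\sqrt T)$, Lemma \ref{lem:3} holds with $\ell^3$ in place of $\ell^2$, and parts (3)--(5) go through.
\end{remark}

The proof exploits the slow movement of the weights, which suggests switching between the experts instead. A DVAW expert is never restarted, so at the beginning of a given interval it may be far from the comparator. The next lemma finds a nearby time at which one can switch to it without paying for this.

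\begin{lemma}\label{lem:4}
Let $\check z_s$ be the forecast of a standard expert $(m,\gamma)$, clipped to $[-1,1]$, and put $q_s=\varphi_s^\top\Sigma_s^{-1}\varphi_s$. Let $\|f\|_{\mathcal H}\le2$ and $0\le t_0\le t\le T$. Then there is a non-random $t'\in[t_0,t]$ with $t'-t_0\le C\eta\ell$ such that
\[
\sum_{t'<s\le t}\left[\E(\check z_s-y_s)^2-(f(x_s)-y_s)^2\right]\le\sum_{t'<s\le t}\Big(\E q_s+\frac9m\Big).
\]
Moreover, $\sum_{s\le T}q_s\le m\ln(1+T)+mT/\eta$.
\end{lemma}
\begin{proof}
As in \cite{Xie}, apply VAW with $\lambda=1$ to the data $(\gamma^{-s/2}\varphi_s,\gamma^{-s/2}y_s)$. It has $A_s=\gamma^{-s}\Sigma_s$ and predicts $\gamma^{-s/2}z_s$. The determinant bound in Theorem \ref{th:1} gives the last assertion. Put
\[
d_s=\E(\check z_s-y_s)^2-(f(x_s)-y_s)^2-\E q_s-9/m,
\]
and $d_s=0$ for $s\le0$. Then $|d_s|\le19$. For every $t\ge1$, Theorem \ref{th:1} and \eqref{2.1} imply
\[
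\sum_{r\ge1}(1-\gamma)\gamma^{r-1}\sum_{t-r<s\le t}d_s=\sum_{s\le t}\gamma^{t-s}d_s\le\frac{4\gamma^t}m-\frac5m\le-\frac1m.
\]
For a suitable $r_0=O(\eta\ell)$, the terms with $r>r_0$ contribute at most $19T\gamma^{r_0}<1/m$ in absolute value. Hence $\sum_{t-r<s\le t}d_s<0$ for some $1\le r\le r_0$. As long as $t-t_0>r_0$, replace $t$ by $t-r$ and repeat. The final value is $t'$.
\end{proof}

\begin{theorem}\label{th:4}
Run fixed share on the forecasts of the standard experts, rounded to the nearest multiple of $1/T$ and clipped to $[-1,1]$. For every feature map bounded by one and every instance with budget $P$,
\[
\E R_T(\mathbf f)=O\left(T^{3/5}P^{2/5}\ln^{6/5}T+\sqrt T\ln^{3/2}T\right).
\]
\end{theorem}
\begin{proof}
Rounding changes the loss of any sequence of experts by $O(1)$.

\emph{(1) Piecewise constant comparators.} Let $\mathbf f$ have $N$ constant pieces and norms at most $2$. Fix $u\in\mathcal U$, and use only the experts with $\eta=mu$. On each piece apply Lemma \ref{lem:4} with $m=2^J$. On the initial part left uncovered apply it with $m=2^{J-1}$, and continue down to $m=1$.

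A width $m<2^J$ is used for $O(mu\ell)$ rounds of a piece, so its terms $9/m$ sum to $O(u\ell)$. The $O(u\ell)$ rounds left at the end of this procedure cost at most $4$ each. The resulting sequence of experts has $O(N\ell)$ pieces. Bounding the sum of the $q_s$ of each width over the whole horizon and using Theorem \ref{th:2}, we get
\[
\E R_T(\mathbf f)=O\Big(\frac T{2^J}+Nu\ell^2+\sum_m\Big(m\ell+\frac Tu\Big)\Big)=O\Big(\sqrt T\ell+Nu\ell^2+\frac{T\ell}u\Big).
\]
Choose $u$ within a factor $b$ of $\sqrt{T/(N\ell)}$. This gives $O(\ell^{3/2}\sqrt{NT})$. If $\sqrt{T/(N\ell)}<2$, the same bound follows from $R_T(\mathbf f)\le2T$.

\emph{(2) General comparators.} We use an unbiased approximation, cf.\ \cite{Wang}. Assume $P>0$ and let $\epsilon\in(0,1]$. Cut the horizon greedily into at most $1+P/\epsilon$ intervals, inside each of which the path length is at most $\epsilon$. In an interval $[t_1,t_2]$ select one index $s\in[t_1,t_2)$ with probability $\|f_{s+1}-f_s\|_{\mathcal H}/\epsilon$, and put
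\[
\tilde f_t=f_{t_1}+\epsilon\,\frac{f_{s+1}-f_s}{\|f_{s+1}-f_s\|_{\mathcal H}}\,\mathbf 1_{\{t>s\}}.
\]
With the remaining probability put $\tilde f_t=f_{t_1}$. Then $\|\tilde f_t\|_{\mathcal H}\le2$, and $\tilde f_t(x_t)$ has mean $f_t(x_t)$ and variance at most $\epsilon^2$. Averaging the bound of part (1) over $\tilde{\mathbf f}$ gives
\[
\E R_T(\mathbf f)=O\left(\ell^{3/2}\sqrt{T(1+P/\epsilon)}+T\epsilon^2\right).
\]
Take $\epsilon=(\ell^3P/T)^{1/5}$. If this exceeds one, the theorem follows from $R_T(\mathbf f)\le2T$.
\end{proof}

We now show that this rate cannot be improved. Fix any $K$ experts of the form \eqref{2.2}, with the widths of Section \ref{sec:2} and arbitrary discount factors. An \emph{aggregation rule} outputs, in round $t$, an arbitrary measurable and possibly randomized function of
\begin{itemize}
\item the sampled features and all earlier data $(x_s,y_s)_{s<t}$;
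\item the $K$ current forecasts, each rounded to the nearest multiple of $1/T$.
\end{itemize}
The rule may depend on $T$ and $P$. The algorithm of Theorem \ref{th:4} is such a rule.

\begin{theorem}\label{th:5}
Consider the linear kernel with sampled coordinates, and let $1\le P\le T$ and $K\le T^{1/40}$. For any $K$ experts and any aggregation rule there is an instance with budget $P$ on which
\[
\E R_T(\mathbf f)\ge\frac{c\,T^{3/5}P^{2/5}}{K^6\ln^{14}T}.
\]
For the standard experts the right-hand side is $\Omega(T^{3/5}P^{2/5}/\ln^{26}T)$.
\end{theorem}
\begin{proof}
We again construct a random instance, independent of the features.

\emph{(1) The instance.} Put
\[
d=\lceil K\ell^2\rceil,\qquad L=\max\{d^3,\lceil(T/P)^{2/5}\rceil\}.
\]
Let $m_*$ be the least power of two with $m_*\ge d^3L$, and let $\delta=m_*^{-1/2}$. Then $m_*\le\sqrt T$. We use $D=2d+3L$ cells:
\begin{itemize}
\item $d$ \emph{signal pairs} $(a_j,h_j)$, $j\le d$, where $a_j$ has length $1/(2d)$ and $h_j$ has length $1/m_*$;
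\item $2L$ cells of length $1/m_*$, matched at random into \emph{decoy pairs} $(a_j,h_j)$, $d<j\le d+L$;
\item $L$ \emph{single decoys} of length $1/m_*$.
\end{itemize}
Divide the rounds into blocks of length $L^2$. Draw a fair sign $g_{B,j}$ for each block and each pair. Let $\sigma_j$ be a fair bit for $j\le d$, and $\sigma_j=1$ for decoy pairs. In a round $t$ of block $B$, the values of $x_t$ on pair $j$ are
\[
a_{t,j}\quad\text{and}\quad h_{t,j}=\epsilon_{t,j}+\sigma_jg_{B,j}a_{t,j}.
\]
The label is $y_t=\mu_t+\xi_t$, where
\begin{equation}\label{3.7}
\mu_t=\frac\delta{\sqrt d}\sum_{j\le d}(\epsilon_{t,j}+g_{B,j}a_{t,j})
=\frac\delta{\sqrt d}\sum_{j\le d}\left(h_{t,j}+(1-\sigma_j)g_{B,j}a_{t,j}\right).
\end{equation}
The variables $a_{t,j},\epsilon_{t,j},\xi_t$ and the values on single decoys are independent $N(0,1)$. The first expression for $\mu_t$ does not involve $\sigma$. So an expert that misses $h_j$ cannot tell a true drift ($\sigma_j=0$) from a changing correlation ($\sigma_j=1$).

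Let $\omega$ be uniform on $[1/4,1/2]$ and independent of the rest. The actual instance has inputs $x_t/\ell$, labels $\omega y_t/\ell$, and comparators
\[
f_t(x)=\frac{\omega\delta}{\sqrt d}\sum_{j\le d}\left(x(h_j)+(1-\sigma_j)g_{B,j}x(a_j)\right).
\]
By \eqref{2.4}, $\|f_t\|^2_{\mathcal H}\le\omega^2\delta^2(m_*+2d)\le1$ and $P_T(\mathbf f)\le(T/L^2)\,\delta\sqrt{2d}\le TL^{-5/2}\le P$.

The scaled inputs and labels lie in $[-1,1]$ except with probability $\exp(-c\ell^2)$. We may assume that $|\hat y_t|\le1$, and we extend the rule arbitrarily to unbounded data. By the Cauchy-Schwarz inequality, the exceptional event contributes $o(1)$ to
\begin{equation}\label{3.8}
\E R_T(\mathbf f)=\frac12\sum_{t\le T}\E(\hat y_t-\omega\mu_t/\ell)^2.
\end{equation}
It is therefore enough to bound \eqref{3.8} from below.

Call an expert \emph{wide} if $m\ge m_*$, and \emph{narrow} otherwise. Call a decoy pair regular if both its cells are. Let $\mathcal K$ be the set of $j\le d$ for which $h_j$ is regular. With probability at least $c$, the following hold:
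\begin{itemize}
\item $|\mathcal K|\ge d/12$;
\item at least $L/12$ single decoys and at least $L/300$ decoy pairs are regular;
\item every wide expert sees $a_1,\dots,a_d$.
\end{itemize}
Indeed, by Lemma \ref{lem:1} and the bound $(J+1)d\exp(-m_*/(2d))=o(1)$, with probability $1-o(1)$ everything except the claim on pairs holds and $L/6$ of the $2L$ matched cells are regular. In that case the random matching makes an expected fraction of at least $1/150$ of the pairs regular. The fraction is then at least $1/300$ with probability at least $1/300$.

Fix such features and such a matching, and fix a round $t\ge T/2$, lying in a block $B$. We will prove that
\begin{equation}\label{3.9}
\E(\hat y_t-\omega\mu_t/\ell)^2\ge c\,\delta^2/\ell^2.
\end{equation}
Since $m_*=O(d^6(T/P)^{2/5})$, this implies the theorem.

Split $\mathcal K$ into $\mathcal K_0$ and $\mathcal K_1$ according to the value of $\sigma_j$. With $B(s)$ the block of round $s$, write $\mu_s=H_s+u_s+v_s$, where
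\[
H_s=\frac\delta{\sqrt d}\sum_{j\in\mathcal K}h_{s,j},\qquad
u_s=\frac\delta{\sqrt d}\sum_{j\in\mathcal K_0}g_{B(s),j}a_{s,j},
\]
and $v_s$ collects the terms of \eqref{3.7} with $j\notin\mathcal K$. Call the following coordinates of $x_t$ \emph{hidden}: the $a_{t,j}$ with $j\in\mathcal K$, the $a_{t,j}$ of regular decoy pairs, and the values on regular single decoys. Let $\mathcal G$ be generated by $\omega$, $\sigma$, all signs $g$, all data before round $t$, and the other coordinates of $x_t$. We give $\mathcal G$ to the rule. It then knows $H_t$ and $v_t$, and has to estimate
\[
W=\frac{u_t}\delta=\frac1{\sqrt d}\sum_{j\in\mathcal K}(1-\sigma_j)X_j,\qquad X=(g_{B,j}a_{t,j})_{j\in\mathcal K}.
\]

\emph{(2) Removing the regularizer.} For a wide expert $i=(m,\gamma)$ restrict the inputs to the cells that it sees, and put $S_i=\sum_{s\le t}\gamma^{t-s}x_sx_s^\top$ and $\bb_i=\sum_{s<t}\gamma^{t-s}y_sx_s$. By \eqref{2.5} its forecast is $\omega z_i/\ell$, where
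\[
z_i=x_t^\top(S_i+\gamma^t\ell^2\Lambda)^{-1}\bb_i.
\]
We compare $z_i$ with $z_i^0=x_t^\top S_i^{-1}\bb_i$.

Given $g$ and $\sigma$, the inputs are independent Gaussian vectors of dimension $D=o(T)$ with covariances between $I/3$ and $3I$. By Bernstein's inequality on a net of the sphere (see \cite[Section 4.6]{V}), $\sum_{t/2<s\le t}x_sx_s^\top\succeq cTI$ with probability $1-o(1)$. On this event $S_i\succeq c\gamma^{t/2}TI$ for all $i$. Hence
\[
0\preceq S_i^{-1}-(S_i+\gamma^t\ell^2\Lambda)^{-1}\preceq\frac{C\ell^2\gamma^{t/2}}T\,S_i^{-1},\qquad
|z_i-z_i^0|\le\frac{C\ell^2}{T^{3/2}}\,\|x_t\|_2\,\|\bb_i\|_{S_i^{-1}}.
\]
We have $\E\|x_t\|_2^2\le2D$. By \eqref{2.3} and the independence of the noise,
\[
\E\|\bb_i\|^2_{S_i^{-1}}\le\E\sum_{s<t}\mu_s^2+D=O(\delta^2T).
\]
So, on this event, the expectation of $\sum_i|z_i-z_i^0|$ is
\[
O(K\ell^2\delta\sqrt D/T)=O(d^{-1/2}/T)=o(1/T).
\]

The part $H_s$ of the label is a fixed linear function of cells seen by every wide expert. With $y'_s=y_s-H_s=u_s+v_s+\xi_s$ it follows that
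\[
z_i^0=(1-q_i)H_t+z_i',\qquad q_i=x_t^\top S_i^{-1}x_t,\qquad z_i'=x_t^\top S_i^{-1}\sum_{s<t}\gamma^{t-s}y'_sx_s.
\]
Let $M$ be the list of the numbers $q_i,z'_i$ of all wide experts, clipped to $[-T,T]$ and rounded to multiples of $T^{-3}$. It takes $\exp(O(K\ell))$ values. By \eqref{2.3}, the clipping is inactive with probability $1-o(1)$. Thus $M$ and $H_t$ determine numbers $\tilde z_i$ such that $T\sum_i|\tilde z_i-z_i|\to0$ in probability.

Neither $z_i$ nor $\tilde z_i$ depends on $\omega$. For fixed reals with $|z-\tilde z|\le\Delta\le1/4$, the numbers $\omega z$ and $\omega\tilde z$ have different nearest integers with probability $O(\Delta)$. Indeed, $\omega z$ must then be within $\Delta/2$ of a half-integer. This is impossible if $|z|<1/2$, and otherwise $\omega z$ is uniform on an interval of length at least $1/8$. Apply this to $Tz_i/\ell$ and $T\tilde z_i/\ell$. We conclude that, with probability $1-o(1)$, the rounded forecasts of all wide experts agree with a function of $(\mathcal G,M)$.

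\emph{(3) The wide experts reveal almost nothing about $X$.} We show that
\begin{equation}\label{3.10}
I(X;M\mid\mathcal G)=o(1).
\end{equation}
In this part we condition on $\sigma$. Let \emph{pool 1} consist of the pairs $j\in\mathcal K_1$ and the regular decoy pairs. These pairs, together with their signs, are i.i.d., and $y'$ does not depend on them. Let \emph{pool 0} consist of the cells $a_j$, $j\in\mathcal K_0$, and the regular single decoys. Their values are i.i.d.\ $N(0,1)$. The sizes $N_1,N_0$ of the pools are of order $L$, and every wide expert sees both pools.

Standardize the hidden coordinates by replacing $a_{t,j}$ with $\sqrt2(a_{t,j}-g_{B,j}h_{t,j}/2)$ in pool 1. Given $\mathcal G$, they form a standard Gaussian vector $G$. Knowing $X$ is then equivalent to knowing $Q_0G$, where $Q_0$ projects onto the coordinates indexed by $\mathcal K$.

Independently of everything else, draw a uniform permutation $\Pi$ of pool 1 and a uniform orthogonal transformation $O$ of pool 0. Apply $U=\Pi\oplus O$ to the inputs of all rounds. Let $\mathcal S_0$ consist of the transformed inputs before round $t$, the transformed non-hidden coordinates of $x_t$, the permuted signs of pool 1, and $(v_s)_{s<t}$.

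Let $V\subset\mathbb R^{t-1}$ be the span of the vectors $(\gamma^{t-s}x_s(e))_{s<t}$, over all cells $e$ and the discount factors of all experts. It has dimension at most $KD$. It is unchanged by $U$, and so is determined by $\mathcal S_0$. Put
\[
\mathcal S=(\mathcal S_0,\ \pr_Vy'),
\]
where $\pr_V$ is the orthogonal projection and $y'=(y'_s)_{s<t}$.

The numbers $q_i,z'_i$ do not change when the inputs are transformed by $U$, and they depend on $y'$ only through $\pr_Vy'$. Hence $M=F_{\mathcal S}(UG)$ for a function $F_{\mathcal S}$ determined by $\mathcal S$. Given $(\mathcal G,U)$, the value of $\mathcal S$ is fixed and $UG$ is standard Gaussian. Put $Q=UQ_0U^\top$, and apply Lemma \ref{lem:2}(b) to the conditional distribution of $Q$ given $\mathcal S$. This gives
\begin{equation}\label{3.11}
I(X;M\mid\mathcal G)=I\left(QUG;F_{\mathcal S}(UG)\mid\mathcal G,U\right)\le CK\ell\;\E\big\|\E[Q\mid\mathcal S]\big\|.
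\end{equation}

The matrix $\E[Q\mid\mathcal S]$ has one diagonal block for each pool. By exchangeability, $\Pi$ is independent of $\mathcal S$. So the block of pool 1 has norm at most $d/N_1$.

By rotation invariance, $O$ is independent of $\mathcal S_0$. Given $(\mathcal S_0,O,u)$, the vector $\pr_V(y'-v)$ is a standard Gaussian vector of $V$ shifted by $\pr_Vu$. Therefore
\[
I(O;\mathcal S)=I(O;\pr_Vy'\mid\mathcal S_0)\le\tfrac12\E\|\pr_Vu\|_2^2.
\]
For each block $B'$, let $\Xi_{B'}$ be the matrix of the values on pool 0 in its rounds $s<t$. It has i.i.d.\ $N(0,1)$ entries, $N_0$ columns and at most $L^2$ rows. Hence $\E\max_{B'}\|\Xi_{B'}\|^2=O(L^2)$; see \cite[Section 4.4]{V}. The signs $g_{B',j}$ with $j\in\mathcal K_0$ are independent of all inputs, and thus of $V$. Averaging over them and then using the exchangeability of pool 0, we obtain
\[
\E\|\pr_Vu\|_2^2=\frac{\delta^2|\mathcal K_0|}{dN_0}\,\E\tr\Big(\pr_V\bigoplus_{B'}\Xi_{B'}\Xi_{B'}^\top\Big)
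\le\frac{\delta^2KD}{N_0}\,O(L^2)=O\Big(\frac{KL}{d^3}\Big).
\]

For a fixed unit vector $w$ and a coordinate vector $\mathbf e_j$, the even moments of $\sqrt{N_0}\langle w,O\mathbf e_j\rangle$ are at most those of $N(0,1)$. So $\E\exp(N_0\langle w,O\mathbf e_j\rangle^2/4)\le\sqrt2$. Now let $w=w(\mathcal S)$ be a top unit eigenvector of the block of pool 0. By the Donsker-Varadhan inequality, the expected norm of this block is
\[
\sum_{j\in\mathcal K_0}\E\langle w(\mathcal S),O\mathbf e_j\rangle^2\le\frac{4d}{N_0}\left(I(O;\mathcal S)+1\right)=O\Big(\frac K{d^2}+\frac dL\Big).
\]
The right-hand side of \eqref{3.11} is thus $O(K^2\ell/d^2+K\ell d/L)=o(1)$. This proves \eqref{3.10}.

\emph{(4) The narrow experts do not reveal $W$.} Now $\sigma$ is random again. Let $Z$ be the list of the rounded forecasts of the narrow experts, clipped to $[-T,T]$. The clipping is inactive on bounded data, and $Z$ takes $\exp(O(K\ell))$ values.

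Narrow experts see no regular cell of length $1/m_*$. Hence $Z=F(X)$, where $F$ is determined by $\omega$, the signs, the earlier labels, and the remaining data on cells seen by narrow experts. By the first expression in \eqref{3.7}, $F$ is independent of $\sigma_{\mathcal K}=(\sigma_j)_{j\in\mathcal K}$.

The only part of $\mathcal G$ that depends on $X$ consists of the values $h_{t,j}=X_j+\epsilon_{t,j}$, $j\in\mathcal K_1$. Give the rule also $X_j$ plus a fresh $N(0,1)$ variable for each $j\in\mathcal K_0$. It then has a noisy copy $Y$ of the whole vector $X$. The triple $(F,X,Y)$ is independent of $\sigma_{\mathcal K}$, and given $(\mathcal G,Y)$ the vector $X$ has law $N(Y/2,I/2)$.

It follows that $\Gamma=\operatorname{Cov}(X\mid\mathcal G,Y,Z)$ is a function of $(F,Y,Z)$, and so is independent of $\sigma_{\mathcal K}$. Lemma \ref{lem:2}(a) gives
\[
\E\tr\Gamma\ge|\mathcal K|/2-O(K\ell)\ge d/25.
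\]
Since $\E(\mathbf 1-\sigma_{\mathcal K})(\mathbf 1-\sigma_{\mathcal K})^\top\succeq I/4$, every estimator $\widehat W$ based on $(\mathcal G,Z)$ satisfies
\[
\E(\widehat W-W)^2\ge\frac1d\,\E(\mathbf 1-\sigma_{\mathcal K})^\top\Gamma(\mathbf 1-\sigma_{\mathcal K})\ge\frac1{100}.
\]
Apply this to $\widehat W$ clipped to $[-A,A]$, where $A=50$. The squared error of the clipped estimator is at most $4A^2\min\{(\widehat W-W)^2,1\}+4W^4/A^2$, and $\E W^4\le3$. Thus
\begin{equation}\label{3.12}
\E\min\{(\widehat W-W)^2,1\}\ge c.
\end{equation}

\emph{(5) Combining the two groups.} By \eqref{3.10} and Pinsker's inequality, the law of $(\mathcal G,X,M)$ is within total variation $o(1)$ of the law under which $X$ and $M$ are conditionally independent given $\mathcal G$. Both $Z$ and $W$ are functions of $(\mathcal G,X)$, so under the second law $M$ acts only as extra randomization. Therefore \eqref{3.12} holds, with $c-o(1)$, for estimators based on $(\mathcal G,Z,M)$.

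By part (2), the estimator
\[
\widehat W=\frac{\ell\hat y_t/\omega-H_t-v_t}{\delta}
\]
agrees with one of these with probability $1-o(1)$. Since $\hat y_t-\omega\mu_t/\ell=\omega\delta(\widehat W-W)/\ell$, this proves \eqref{3.9}.
\end{proof}

\begin{remark}
For the standard experts, Theorem \ref{th:5} also covers rules that read the exact forecasts, provided that their output is $\sqrt T$-Lipschitz in the current forecasts with respect to the maximum norm. After clipping the output, rounding changes the regret of such a rule by $O(\sqrt T)$. This class contains all convex combinations with weights computed from the past.
\end{remark}

\begin{remark}
Theorem \ref{th:5} allows arbitrary discount factors. A finer grid therefore cannot improve the exponents unless the number of experts grows as a power of $T$. The improvement in Theorem \ref{th:4} needs no knowledge of $P$ and keeps the $O(T\ln T)$ cost per round of H-VAW-D. Unlike H-VAW-D, it uses the bound on the labels.
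\end{remark}

\section{Conclusion}\label{sec:4}
In the worst case over kernels with bounded random features, H-VAW-D has regret of order $T^{2/3}P^{1/3}$. The best aggregation rule for its experts has regret $T^{3/5}P^{2/5}$, up to logarithms. Closing the remaining gap to $\sqrt{TP}$ requires different experts, or other access to the current input.

Several questions remain. We have not optimized the logarithms or the dependence on $K$ in Theorem \ref{th:5}. Its proof uses finite precision to hide the decaying regularizer and to bound the information in the forecasts, so it does not cover unstable rules that work with exact real numbers. Finally, both lower bounds concern one feature map, and it would be interesting to know whether they hold for random Fourier features.

\end{document}
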